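# Dini's Condition Is Not Enough: Exact Criteria for the Uniform Closeness of Function Weighted Empirical Processes with Predictable Lags

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare an empirical process with its version under small time lags that may depend on earlier observations. The weights are nonrandom functions of order $n^{-1/2}$ in supremum norm and in total variation. We determine exactly which concave moduli of continuity $\omega$, imposed on the distribution functions, force the uniform distance between the two processes to zero in mean. For independent observations, Dini's condition $\int_0^1\omega(h)\,dh/h<\infty$ is necessary, but it is not sufficient even in the i.i.d. case. Inserting the factor $(\log^{**}(1/h))^a$ makes it sufficient for $a>1$ and not for $a=1$, where $\log^{**}$ is the iterated $\log^*$. For adapted observations, with the modulus imposed on the conditional distribution functions, we find a different exact criterion, and $\log^*$ takes the place of $\log^{**}$.

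*AMS 2020 Subject Classification:* Primary 60F17. Secondary 62G30, 60G42.

*Key Words and Phrases:* Weighted empirical process, predictable lag, modulus of continuity, chaining.

## 1 Introduction

Linear approximation of rank and robust statistics usually requires that a centered empirical process change little when its $i$th term is evaluated at $t+\xi_i$ instead of $t$. Zhou (n.d.) proved such a result with weights $f_i(t)$ of bounded variation, for constant lags and uniformly Lipschitz distribution functions. If the lags and weights are constants and only convergence in probability is wanted, any common modulus of continuity can replace the Lipschitz condition; see Koul (2002), Chapter 2. In autoregression, however, the lags depend on the past. We ask which moduli can replace it then.

Predictable lags were treated by Koul (1991), Koul and Ossiander (1994), Lee and Wei (1999), and Berenguer-Rico, Johansen and Nielsen (2019). That literature works with errors having a density, and it allows more general scalar weights than we do. For a general modulus $\omega$, the bracketing integral for martingales (van de Geer, 1995; Nishiyama, 2000) leads, on a bounded interval, to the condition $\sum_k(\omega(2^{-k})/k)^{1/2}<\infty$. In online learning, Rakhlin, Sridharan and Tewari (2011) studied thresholds under adaptive shifts of uniform noise. Mineiro and Howard (2023) and Blanchard, Shetty and Rakhlin (2026) treat adaptive laws that are smooth with respect to a reference measure.

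In this paper we give necessary and sufficient conditions on $\omega$, one for independent and one for adapted observations. Our lower bounds start from bisection by majority vote, an idea of Ben-David, Pál and Shalev-Shwartz (2009). That idea alone leads to Dini's condition. The new point is that one lag can steer many bisections at once, and the upper bound shows how far this can be pushed.

## 2 The Theorems

A *system* of size $n$ consists of $\sigma$-fields $\mathcal F_0\subset\dots\subset\mathcal F_n$, $\mathcal F_i$-measurable observations $X_i$, and $\mathcal F_{i-1}$-measurable lags $\xi_i$. Put $U_i(t)=P(X_i<t\mid\mathcal F_{i-1})$. The system is *independent* if the $U_i$ are nonrandom. Write $\|g\|=\sup_t|g(t)|$ and

$$
d_i(t)=I_{[X_i<t]}-U_i(t)-I_{[X_i<t+\xi_i]}+U_i(t+\xi_i),\qquad D_n=\Big\|\frac1{\sqrt n}\sum_{i=1}^nf_i(t)d_i(t)\Big\|. \tag{1}
$$

The weights are nonrandom and satisfy $\|f_i\|+\mathrm{TV}(f_i)\le1$, where TV is total variation.

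A *modulus* is a continuous, concave, nondecreasing function $\omega\ge 0$ on $[0,\infty)$ that vanishes at $0$ and nowhere else. Our smoothness condition is

$$
|U_i(x)-U_i(y)|\le C_0\,\omega(|x-y|)\qquad\text{for all } i,x,y. \tag{2}
$$

Put $\omega_k=\omega(2^{-k})$, $p_0=1$ and $p_{r+1}=2^{p_r}$. The integers $p_r\le k<p_{r+1}$ form *block* $r$, and

$$
\lambda_r=\sum_{p_r\le k<p_{r+1}}\omega_k,\qquad r\ge1 .
$$

Dini's condition is equivalent to $\sum\lambda_r<\infty$.

Subintervals of $(0,1]$ will have the form $(s,s']$, and $W$ *precedes* $W'$ if $\sup W\le\inf W'$. A *timetable* is a family of nonempty intervals $W_r\subset(0,1]$, indexed by a finite set of positive integers, such that

$$
r'<r\ \text{ and }\ |W_r|\ge1/p_{r'}\quad\Longrightarrow\quad W_{r'}\text{ precedes }W_r. \tag{3}
$$

Its *value* is $\sum_r\sqrt{\lambda_r|W_r|}$. Let $\Gamma(\omega)$ be the supremum of the values of all timetables.

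Informally, a bisection through the scales of block $r$, run on the part $W_r$ of the sample, raises the process by about $\sqrt{\lambda_r|W_r|}$. Rule (3) says that a fine block must wait for a coarse one, unless it is short enough to be run for every possible outcome of the coarse one.

**Theorem 1** *Let $\omega$ be a modulus.*

*(a) If $\Gamma(\omega)<\infty$, then for every $C_0$ and every $\delta_n\to0$ we have $ED_n\to0$, uniformly over the weights and over independent systems satisfying (2) and $|\xi_i|\le\delta_n$.*

*(b) If $\Gamma(\omega)=\infty$, there is a compactly supported distribution $U$, satisfying (2) for some $C_0$, with the following property. For all $A,\delta>0$, some system with $U_i\equiv U$, $f_i\equiv1$ and $|\xi_i|\le\delta$ has $P(D_n>A)>1/2$.*

**Theorem 2** *Let $\omega$ be a modulus.*

*(a) If $\sum_r\sqrt{\lambda_r}<\infty$, the conclusion of Theorem 1(a) holds without the assumption of independence.*

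*(b) If $\sum_r\sqrt{\lambda_r}=\infty$, there is a $C_0$ such that, for all $A,\delta>0$, some system satisfying (2), $f_i\equiv1$ and $|\xi_i|\le\delta$ has $P(D_n>A)>1/2$.*

Since $D_n\le\sqrt n$, the sizes of the systems in parts (b) tend to infinity with $A$.

To make $\Gamma$ explicit, put $w_0=1$, $w_{m+1}=p_{w_m}$ and $\Lambda_m=\sum_{w_m\le r<w_{m+1}}\lambda_r$. Define $\log^*x=\#\{r:p_r\le x\}$ and $\log^{**}x=\#\{m:w_m\le x\}$.

**Corollary** *(a) For every modulus,*

$$
\Big(\sum_r\lambda_r\Big)^{1/2}\le\Gamma(\omega)\le\sqrt2\sum_m\sqrt{\Lambda_m}.
$$

*If $\lambda_r=O(1/r)$, then $\Gamma(\omega)<\infty$ if and only if $\sum_m\sqrt{\Lambda_m}<\infty$.*

*(b) The condition $\int_0^1\omega(h)(\log^{**}(1/h))^a\,dh/h<\infty$ implies the conclusion of Theorem 1(a) when $a>1$, but not when $a=1$. Dini's condition is necessary for that conclusion and is not sufficient.*

*(c) The same holds for Theorem 2(a), with $\log^*$ in place of $\log^{**}$.*

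PROOF: (a) Consecutive intervals with lengths proportional to $\lambda_r$ form a timetable, which gives the first inequality. In any timetable, consider the indices $w_m\le r<w_{m+1}$. The intervals of length at least $1/w_{m+1}$ are disjoint by (3), and the others have total length at most 1. The Cauchy–Schwarz inequality gives the second inequality.

Now let $\lambda_r\le C/r$ and $\sum\sqrt{\Lambda_m}=\infty$. The series still diverges over the large $m$ of one parity for which $\Lambda_m\ge4^{-m}$. For finitely many such $m$, cut $(0,1]$ into consecutive intervals $W_r$ of lengths $\lambda_r/\Lambda_m$, $w_m\le r<w_{m+1}$. If $r'$ belongs to an earlier chosen group, then $p_{r'}\le\log_2w_m$, so $|W_r|\le C4^m/w_m<1/p_{r'}$. These intervals therefore form a timetable, whose value is the sum of the chosen $\sqrt{\Lambda_m}$.

(b), (c) The two integrals are finite exactly when $\sum m^a\Lambda_m$ and $\sum r^a\lambda_r$, respectively, are finite. For $a>1$ apply Cauchy–Schwarz. For $a=1$, take any $0<c_r\le1$ and consider the modulus

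$$
\omega(h)=\sum_{r\ge1}\frac{c_r}{p_{r+1}}\min(1,p_{r+2}h).
$$

Its $r$th term contributes $c_r(1-p_r/p_{r+1})$ to $\lambda_r$, and all other terms contribute $O(1/p_r)$. Hence $\lambda_r=c_r+O(1/p_r)$. With $b_j=((j+2)\log(j+2))^{-2}$, choose $c_r=b_m/w_{m+1}$ for $w_m\le r<w_{m+1}$ in (b), and $c_r=b_r$ in (c). Since $\sum jb_j<\infty=\sum\sqrt{b_j}$, part (a) and the theorems finish the proof. $\diamond$

The last example has $\Gamma(\omega)<\infty$, so the two criteria differ. A typical case is $\omega_k\asymp k^{-1}(\log k)^{-\beta}$. Here both criteria read $\beta>1$, whereas the bracketing condition requires $\beta>2$.

## 3 The Upper Bound

Let $Y_i=X_i-\xi_i$, and let $\nu_i$ be its conditional law given $\mathcal F_{i-1}$. Put

$$
\mu_W(A)=n^{-1/2}\sum_{i:\,i/n\in W}\big[I_{[Y_i\in A]}-\nu_i(A)\big],\qquad \mu=\mu_{(0,1]},\qquad Z(t)=\mu((-\infty,t)).
$$

Let $Z^0$ be the same process with zero lags. For unit weights, $D_n=\|Z-Z^0\|$.

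In Lemmas 2 and 3 we assume (2) with $C_0=1$, as we may after rescaling $\omega$. The letter $C$ denotes absolute constants, and "large $r$" means $r\ge r_0(\omega)$. A *cell of depth* $k$ is an interval $[j2^{-k},(j+1)2^{-k})$, and $\lfloor t\rfloor_k$ is the left endpoint of the one containing $t$. Dini's condition implies $k\omega_k\to0$, by monotonicity.

The first lemma is a form of the martingale Bernstein inequality (cf. Freedman, 1975).

**Lemma 1** *Let $A_i$ be finite unions of intervals determined by $\mathcal F_{i-1}$. Put*

$$
S_j=n^{-1/2}\sum_{i\le j}[I_{[Y_i\in A_i]}-\nu_i(A_i)],\qquad V_j=n^{-1}\sum_{i\le j}\nu_i(A_i).
$$

*Let $u,x>0$.*

*(a) Except with probability $2e^{-x}$, $|S_j|\le V_j/u+(u+n^{-1/2})x$ for all $j$.*

*(b) If $V_n\le u^2$, then except with probability $2e^{-x}EV_n/u^2$, $\max_j|S_j|\le(u+n^{-1/2})(x+2)$.*

PROOF: Let $\theta=(u+n^{-1/2})^{-1}$. Since $e^y\le1+y+y^2$ for $|y|\le1$, the sequences $\exp(\pm\theta S_j-\theta^2V_j)$ are supermartingales. This gives (a). By Doob's inequality, $|S_j|$ exceeds $u$ for some $j$ with probability at most $EV_n/u^2$. At the first such time it is at most $u+n^{-1/2}$. Applying (a) conditionally from that time gives (b). $\diamond$

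The next lemma controls one block at $K$ places simultaneously. Its main term grows like $\sqrt K$, not like $K$.

**Lemma 2** *Assume $\sum\lambda_r<\infty$. Let $r$ be large, let $k\in[p_r,p_{r+1}]$ be a fourth power, let $W\subset(0,1]$ be an interval, and let $1\le K\le4^r$. If $K>1$, assume that the system is independent. Then, except with probability $p_r^{-6}$,*

$$
\Big|\sum_{a=1}^K\mu_W\big([\lfloor t_a\rfloor_{p_r},\lfloor t_a\rfloor_k)\big)\Big|\le C\sqrt{K\lambda_r|W|}+4^{-r}+\frac{CKk}{\sqrt n} \tag{4}
$$

*for all $t_1,\dots,t_K$ lying in different cells of depth $p_r$.*

PROOF: Call depth $l^4$ *level* $l$. Split the range of levels $[p_r^{1/4},k^{1/4}]$ at $p_r^2$, if that point lies inside it. It suffices to treat each resulting range $[l_0,l_1]$. For large $r$,

$$
l_0\ge p_r^{1/4},\qquad\log l_1\le l_0^{1/2},\qquad K\le l_0^{1/10}.
$$

Put $L_l=(l+1)^4-l^4$ and $q_l=\omega_{l^4}+l^{-6}$. Then $l\le L_l\le\min(15l^3,2L_{l-1})$ and $l^{-6}\le q_l\le l^{-4}$. By monotonicity of $\omega_k$,

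$$
\sum_{l_0\le l<l_1}L_lq_l\le2\lambda_r+30/l_0. \tag{5}
$$

Set

$$
M=l_1^{14},\qquad\tau=|W|+1/n+1/l_0,\qquad\kappa=\sqrt{K(\lambda_r+1/l_0)/\tau}.
$$

Only indices with $i/n\in W$ are used in this proof. A cell $c'$ of level $l+1$, with parent $c$ of level $l$, has the *link* $[\inf c,\inf c')$. We must bound the sum of $\mu_W$ over the links of the cells containing $t_1,\dots,t_K$.

*Registration.* A cell $c$ is *registered* at the first index $\sigma(c)=j$ for which $n^{-1}\sum_{i\le j}\nu_i(c)>1/M$. If there is no such index, $\sigma(c)=\infty$. The event $\{\sigma(c)\le j\}$ belongs to $\mathcal F_{j-1}$, and no cell is registered before its parent. At most $M$ cells of each level are ever registered. Number them in order of registration, breaking ties from left to right.

*Coupling.* This step is needed only when $K>1$. Let $X_i'$ be an independent copy of $X_i$, and let $\Delta$ be $n^{-1}$ times the sum of the laws of $X_i-X_i'$. The measure $\Delta$ is symmetric and nonrandom. The lag cancels in a difference, so for any cells $c,\tilde c$,

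$$
n^{-1}\sum_i\nu_i(c)\nu_i(\tilde c)\le\Delta(c-\tilde c). \tag{6}
$$

Call two cells of one level *coupled* if $\Delta(c-\tilde c)>1/M$. This relation is translation invariant, and coupled cells have coupled parents. For fixed $c$, the sets $c-\tilde c$ cover each point at most twice. Thus $c$ is coupled to at most $2M$ cells, and it belongs to at most $(2KM)^K$ connected sets of at most $K$ cells.

*Four bounds.* For each $l_0\le l<l_1$, apply Lemma 1 to the following predictable sequences. At unspecified times $A_i$ is empty.

(i) For each cell of level $l+1$, let $A_i$ be its link at all times strictly before its parent is registered. Here $V_n\le1/M$, and the sum of $V_n$ over all cells is at most $2^{L_l}$. Part (b), with $u=M^{-1/2}$ and $x=2L_l$, gives
$$|S_j|\le4L_l(M^{-1/2}+n^{-1/2}).$$

(ii) Choose a registration number at level $l$, one of the $2^{L_l}$ children of the cell with that number, and a connected set of $s\le K$ cells containing that child. From the registration time on, let $A_i$ be the union of the $s$ links. Part (a), with $u=sq_l/\kappa$ and $x=2L_l$, gives
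$$|S_j|\le\frac{\kappa V_j}{sq_l}+2L_l\Big(\frac{sq_l}\kappa+n^{-1/2}\Big).$$

(iii) For the sequences in (ii) with $s=1$, also take $u=\sqrt{q_l/L_l}$. This gives
$$|S_j|\le3\sqrt{q_lL_l}+2L_ln^{-1/2}.$$

(iv) Choose a registration number at level $l+1$ and a connected set of at most $K$ cells containing the cell with that number. From the registration time on, let $A_i$ be the union of their links. Part (a), with $u=\sqrt{Kq_l/l_0}$ and $x=l_0$, gives
$$|S_j|\le2\sqrt{Kq_ll_0}+l_0n^{-1/2}.$$

All these bounds hold together, except with probability $8l_1M(2KM)^Ke^{-l_0}\le p_r^{-6}/2$. The rest of the argument is deterministic.

*Clusters.* Fix $t_1,\dots,t_K$, and let $c_l^a$ be the level $l$ cell containing $t_a$. The connected components of $c_l^1,\dots,c_l^K$ under coupling partition $\{1,\dots,K\}$ into *clusters*. These partitions refine as $l$ increases. Hence there are fewer than $K$ levels $l$ at which the partition differs from that at $l+1$. At such a level, bound each link by (i) before its parent is registered and by (iii) afterwards.

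At any other level $l$, give each cluster $Q$ the *window* of indices

$$
\min_{a\in Q}\sigma(c_l^a)\le i<\min_{a\in Q}\sigma(c_{l+1}^a).
$$

The links of $Q$ are disjoint. Bound their sum by (i) before the window, by (ii) within it, and by (iv) after it. All uses of (i), (iii) and (iv), and all terms containing $n^{-1/2}$, add up to at most

$$
CK^2l_0^{-1/2}+CKl_1^4n^{-1/2}. \tag{7}
$$

*The windows.* For $i$ in the window of $(l,Q)$, put

$$
\alpha_i(l,Q)=\frac1{|Q|q_l}\sum_{a\in Q}\nu_i(c_l^a)\in[0,1],
$$

and put $\alpha_i(l,Q)=0$ otherwise. The remaining terms from (ii) are at most

$$
\frac\kappa n\sum_i\sum_{l,Q}\alpha_i(l,Q)+\frac{2K}\kappa\sum_lL_lq_l. \tag{8}
$$

If $l<l'$ and $Q'\subset Q$, the windows of $(l,Q)$ and $(l',Q')$ are disjoint. So if $i$ belongs to the windows of two different pairs, with $l\le l'$, then $Q\cap Q'=\emptyset$. In that case $c_l^a$ and $c_l^b$ are uncoupled for all $a\in Q$, $b\in Q'$.

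Let $l(a,b)$ be the first level in $[l_0,l_1]$ at which the cells of $t_a$ and $t_b$ are uncoupled, and omit pairs with no such level. Numbers in $[0,1]$ satisfy $\sum\alpha_j\le1+\sum_{j<j'}\alpha_j\alpha_{j'}$. Therefore

$$
\sum_{l,Q}\alpha_i(l,Q)\le1+l_1^{12}\sum_{a<b}\nu_i(c^a_{l(a,b)})\,\nu_i(c^b_{l(a,b)}).
$$

By (6), the first term of (8) is at most $\kappa(|W|+1/n+K^2l_1^{12}/M)\le\kappa\tau$. By (5), all of (8) is then at most $C\sqrt{K(\lambda_r+1/l_0)\tau}$. Together with (7) this proves (4), since $C16^rp_r^{-1/8}\le4^{-r}$ for large $r$. $\diamond$

**Lemma 3** *Under the hypotheses of Theorem 1(a) or Theorem 2(a), $\|Z-Z^0\|\to0$ in probability, uniformly over the systems in question.*

PROOF: Both hypotheses imply Dini's condition. Since $k\omega_k\to0$, we can choose fourth powers $k_n\to\infty$ with $k_n/\sqrt n\to0$ and $\sqrt n\,\omega_{k_n}\to0$.

*The finest and coarsest scales.* Suppose that countably many sequences as in Lemma 1 satisfy $V_n\le\epsilon_n\to0$ and $\sum V_n\le1$. Part (b), with $u^2=\epsilon_n+1/n$ and $x=3\log(1/u)$, shows that the supremum of their $|S_n|$ tends to zero in probability. Applied to the cells $c$ of depth $k_n$, this gives

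$$
\sup_t|Z(t)-Z(\lfloor t\rfloor_{k_n})|\le\sup_c|\mu(c)|+\sqrt n\,\omega_{k_n}\to0 .
$$

For fixed $R$, apply it also to the intervals between $t$ and $t-\xi_i$, for $t\in2^{-p_R}\mathbb Z$, treating positive and negative lags separately. It follows that $Z-Z^0\to0$ uniformly on this lattice.

It remains to show that

$$
\sup_t|Z(\lfloor t\rfloor_{k_n})-Z(\lfloor t\rfloor_{p_R})|\to0\quad\text{in probability, as } n\to\infty \text{ and then } R\to\infty. \tag{9}
$$

The same statement for $Z^0$ is the case of zero lags.

Define $\bar r$ by $p_{\bar r}\le k_n<p_{\bar r+1}$. If $\sum\sqrt{\lambda_r}<\infty$, summing (4) over $R\le r\le\bar r$, with $K=1$ and $W=(0,1]$, proves (9).

Assume from now on that the system is independent and $\Gamma(\omega)<\infty$. The same use of (4) disposes of the blocks $\bar r-1$ and $\bar r$, and of all blocks with $\lambda_r<2^{-r}$. Call the remaining indices $R\le r\le\bar r-2$ *significant*. For these, $p_{r+2}\le\sqrt n$, so the last term of (4) is at most $4^{-r}$. Take $R$ so large that $\sum_{r\ge R}\lambda_r\le1$, and write $A_r(t)=[\lfloor t\rfloor_{p_r},\lfloor t\rfloor_{p_{r+1}})$.

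*Few cells have a large increment.* Let $g_r$ be the least power of 2 with $g_r\ge1/\lambda_r$, so that $g_r\le2^r$. Let $K_r=\lceil C_1/\lambda_r\rceil\le4^r$, where $C_1$ is a large absolute constant. Except with probability $2\sum_{r\ge R}p_r^{-2}$, (4) holds for every significant $r$, with $k=p_{r+1}$, for $K\in\{1,K_r\}$ and all $W$ with endpoints in $p_r^{-2}\mathbb Z$. We work on this event.

*Flag* a cell $c$ of depth $p_r$ at the first $s\in\{1/g_r,2/g_r,\dots,1\}$ for which

$$
\sup_{t\in c}|\mu_{(0,s]}(A_r(t))|>\lambda_r.
$$

For each $s$, fewer than $2K_r$ cells satisfy this inequality. Otherwise $K_r$ of them would do so with one sign, and (4) would give $K_r\lambda_r\le C\sqrt{K_r\lambda_r}+1$, which is false for large $C_1$. Hence at most $C\lambda_r^{-2}$ cells of depth $p_r$ are flagged. Number them in order of flagging, again breaking ties from left to right.

Let $\phi_r(t)$ be the flag time of the depth $p_r$ cell containing $t$, or 1 if that cell is never flagged. Put

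$$
\psi_r(t)=\min\{\phi_{r^+}(t):\ r^+>r\text{ significant},\ \lambda_{r^+}\ge p_r^{-2}\},\qquad W_r(t)=(\phi_r(t),\psi_r(t)].
$$

Here $\min\emptyset=1$, and $W_r(t)$ may be empty. Both $\phi_r(t)$ and $\psi_r(t)$ lie in $p_r^{-2}\mathbb Z$.

*One block.* Let $s$ be the largest multiple of $1/g_r$ strictly below $\min(\phi_r(t),\psi_r(t))$. Split $\mu(A_r(t))$ at the times $s$ and $\psi_r(t)$.

The part on $(0,s]$ is at most $\lambda_r$ in absolute value, because the cell has not yet been flagged. The interval $(s,\psi_r(t)]$ has length at most $\lambda_r+|W_r(t)|$, and (4) with $K=1$ applies to it.

If $\psi_r(t)<1$, then $t$ lies in a cell of some depth $p_{r^+}\ge p_{r+1}$ that is flagged at time $\psi_r(t)$. This cell determines $A_r(t)$. There are at most $p_r^2$ choices for $r^+$ and $Cp_r^4$ choices for the number of the cell. Each choice defines a predictable sequence, starting after the flag time, with $V_n\le\omega_{p_r}\le1/p_r$. Use Lemma 1(a) with $u=p_r^{-1/2}$ and $x=7\log p_r$. Except with probability $C/p_r$, the part on $(\psi_r(t),1]$ is at most $4^{-r}$ in absolute value for every $t$. Altogether,

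$$
|\mu(A_r(t))|\le C\big(\lambda_r+4^{-r}+\sqrt{\lambda_r|W_r(t)|}\big). \tag{10}
$$

*Summing over blocks.* Fix $t$. The intervals with $0<|W_r|\le\sqrt{\lambda_r}$ form a timetable. Indeed, if $r<r^+$ and $|W_{r^+}|\ge1/p_r$, then $\lambda_{r^+}\ge p_r^{-2}$, and so $\psi_r\le\phi_{r^+}$. Their contribution to $\sum\sqrt{\lambda_r|W_r|}$ is at most $\Gamma_R$, the supremum of the values of timetables with all indices at least $R$.

For the other nonempty intervals, $\sqrt{\lambda_r|W_r|}\le(2/g_r)^{1/4}|W_r|$. If $r<r^+$ and $g_r=g_{r^+}$, then $\lambda_{r^+}\ge2^{-r}\ge p_r^{-2}$, so $W_r$ and $W_{r^+}$ are disjoint. Summing over the powers of 2, these intervals contribute at most $C\sup_{r\ge R}\lambda_r^{1/4}$.

Finally, $\Gamma_R\to0$. To see this, fix a timetable with value $\gamma$ and largest index $r_1<R$. From any timetable with indices at least $R$, delete the intervals of length at least $1/p_{r_1}$. They are disjoint by (3), so the loss is at most $(\sum_{r\ge R}\lambda_r)^{1/2}$. The remaining intervals can be added to the fixed timetable. Thus $\limsup\Gamma_R\le\Gamma(\omega)-\gamma$, which can be made arbitrarily small. Summing (10) now proves (9). $\diamond$

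We next pass to function weights. Let $\mathcal S$ be one of the following classes: all systems satisfying (2) with a given $C_0$; the independent ones among them; or all systems with $U_i$ equal to a given continuous $U$. Let $\mathcal S(n,\delta)$ consist of its members of size $n$ with $|\xi_i|\le\delta$.

**Lemma 4** *(a) Let $A\ge1$ and $\delta>0$. If $P(\|Z-Z^0\|>A)\le1/2$ throughout $\mathcal S(n,\delta)$ for every $n$, then $E\|Z-Z^0\|^4\le CA^4$ for the same systems.*

*(b) Suppose that, for every $\delta_n\to0$, $\|Z-Z^0\|\to0$ in probability uniformly over $\mathcal S(n,\delta_n)$. Then $ED_n\to0$, uniformly over these systems and over the weights.*

PROOF: The class is preserved by passing to a nonrandom subset of the indices, by setting lags to zero on predictable events, and by conditioning the part after index $j$ on an event in $\mathcal F_j$.

(a) Set the lags to zero once $\|\sum_{i\le j}d_i\|$ has exceeded $A\sqrt n$. The hypothesis shows that this level is ever exceeded with probability at most $1/2$. Since $\|d_i\|\le1$, restarting at successive exceedances gives $P(\|Z-Z^0\|>2mA)\le2^{-m}$ for all integers $m\ge1$.

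(b) There are $n_0$ and $\delta$ such that $P(\|Z-Z^0\|>1)\le1/2$ on $\mathcal S(n,\delta)$ for all $n\ge n_0$. So (a) applies with $A=\sqrt{n_0}$. For large $n$ and nonrandom $B\subset\{1,\dots,n\}$, we obtain

$$
E\Big\|\sum_{i\in B}d_i\Big\|^4\le CA^4|B|^2,\qquad \max_BE\Big\|\sum_{i\in B}d_i\Big\|=o(\sqrt n). \tag{11}
$$

Each $f_i$ is a difference of two nondecreasing functions with values in $[0,1]$, and any such function is $g=\int_0^1I_{[g>y]}dy$. We may therefore assume that the $f_i$ are indicators of upper half-lines.

Order the indices by inclusion of these half-lines. For each $t$, the set $\{i:f_i(t)=1\}$ is an initial segment. It is a disjoint union of dyadic segments, with at most one of each size $2^j$. By (11), the expected maximum of $\|\sum_Bd_i\|$ over the dyadic segments $B$ of size $2^j$ is at most $CA(n2^j)^{1/4}$. Sizes up to $\epsilon n$ thus contribute at most $CA\epsilon^{1/4}\sqrt n$. There are at most $2/\epsilon$ larger segments, and each contributes $o(\sqrt n)$. Let $n\to\infty$ and then $\epsilon\to0$. $\diamond$

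Lemmas 3 and 4(b) prove Theorems 1(a) and 2(a).

## 4 The Lower Bound

By Lemma 4(a), it suffices to make $E\|Z-Z^0\|$ arbitrarily large for each $\delta>0$. For i.i.d. observations, the inequality $P(\|Z^0\|>x)\le Ce^{-2x^2}$ of Dvoretzky, Kiefer and Wolfowitz (1956) bounds $E\|Z^0\|$. In that case it suffices to make $E\|Z\|$ large.

Let $\mathcal K$ be a finite set of positive even integers. The points $\sum_{k\in\mathcal K}\epsilon_k2^{-k}$, $\epsilon_k\in\{0,1\}$, are the leaves of a binary tree. They lie in $H=[0,2^{1-\min\mathcal K})$. A *node of depth* $k\in\mathcal K$ is a pair $v=(k,x)$ with $x=\sum_{j\in\mathcal K,\,j<k}\epsilon_j2^{-j}$. Its *gap* is

$$
G_v=[x+2^{-k-1},x+2^{-k}).
$$

The gaps are disjoint and contain no leaves, and $G_v$ separates the two subtrees below $v$. If every node is given a sign, the *path* starts at the root and takes $\epsilon_k=1$ exactly when the current sign is positive. Let $T$ be its leaf.

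Assign to each node $v$ of depth $k$ a nonrandom interval $J_v\subset(0,1]$ of length $\tau_k>0$. The endpoints of these intervals cut $(0,1]$ into *slots*. A *rule* prescribes a continuous law $\nu_g$ for each slot $g$, as a function of the signs of the nodes whose intervals precede $g$.

**Lemma 5** *Suppose that a rule satisfies the following for every assignment of signs: $\nu_g(H)\le1/2$ for all $g$, and $\nu_g(G_v)\ge m_k$ whenever $g\subset J_v$ and $v$ is the depth $k$ node on the path. Then signs and observations $Y_i$ can be generated adaptively, with $\nu_i=\nu_g$ for $i/n\in g$, so that*

$$
\lim_nEZ(T)\ge(8\pi)^{-1/2}\sum_{k\in\mathcal K}\sqrt{m_k\tau_k}.
$$

PROOF: In slot $g$, draw the $Y_i$ independently from $\nu_g$. Let $\eta_g$ be auxiliary independent standard normal variables. For $g\subset J_v$ put

$$
\zeta_{v,g}=\frac{|g|^{-1/2}\mu_g(G_v)+\eta_g\nu_g(G_v)}{\sqrt{\nu_g(G_v)}} .
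$$

If $\nu_g(G_v)=0$, use a fresh standard normal variable instead. Give $v$ the sign of $\sum_{g\subset J_v}|g|^{1/2}\zeta_{v,g}$.

Only finitely many laws, gaps and leaves occur, and $EZ(t)^2\le1$ for each leaf $t$. By the central limit theorem and uniform integrability, we may compute $\lim EZ(T)$ with $|g|^{-1/2}\mu_g$ replaced by a $\nu_g$-Brownian bridge $B_g$. Ties in the signs have probability zero in this limit.

Given the earlier slots, the $\zeta_{v,g}$ of slot $g$ are then independent standard normal variables, because the gaps are disjoint. So all the $\zeta_{v,g}$ are independent, and those of later slots are independent of everything up to slot $g$. For a leaf $t$, the conditional covariance of $B_g((-\infty,t))$ and $\zeta_{v,g}$ is $\sqrt{\nu_g(G_v)}\,[I_{[G_v\subset(-\infty,t)]}-\nu_g((-\infty,t))]$. Conditioning on all the $\zeta_{v,g}$ gives

$$
\lim_nEZ(T)=\sum_v\sum_{g\subset J_v}E\Big\{\zeta_{v,g}\sqrt{|g|\,\nu_g(G_v)}\,\big[I_{[G_v\subset(-\infty,T)]}-\nu_g((-\infty,T))\big]\Big\}.
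$$

Fix $v$ of depth $k$, and condition on the $\zeta$ variables of all other nodes. This fixes $\nu_g$ for $g\subset J_v$, and it determines whether $v$ is on the path. If $v$ is not on the path, $T$ is fixed and $v$ contributes zero. If it is, changing its sign from negative to positive moves $T$ across $G_v$. The square bracket then increases by at least $1-\nu_g(H)\ge1/2$. Also,

$$
E[\zeta_{v,g};\ v\text{ has sign }\pm]=\pm\sqrt{|g|/(2\pi\tau_k)}.
$$

So $v$ contributes at least $\sqrt{m_k\tau_k/(8\pi)}$. The path has exactly one node of each depth. $\diamond$

Running the depths in order shows that failure of Dini's condition on a bounded interval is an obstruction for each individual distribution.

**Lemma 6** *Let $U$ be continuous, and suppose that $\sum_k\sup_{x\in B}[U(x+2^{-k})-U(x)]=\infty$ for some bounded interval $B$. Then, for all $A,\delta>0$, some system with $U_i\equiv U$ and $|\xi_i|\le\delta$ has $P(\|Z-Z^0\|>A)>1/2$.*

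PROOF: After subdividing and translating, we may take $B=[0,\delta]$. Let $m_k=\max_{x\in B}[U(x+2^{-k-1})-U(x)]$, attained at $x_k$. Let $\mathcal K$ consist of the even integers in $[k_0,k_1]$, with $k_0$ large. Cut $(0,1]$ into consecutive intervals of lengths $\tau_k=m_k/\sum_{j\in\mathcal K}m_j$, and assign the one with index $k$ to all nodes of depth $k$.

When that interval begins, the depth $k$ node $v$ on the path is known. Use the lag $\xi=x_k-\inf G_v$ and the law with distribution function $U(\cdot+\xi)$. Then $|\xi|\le\delta$, and $X_i=Y_i+\xi_i$ has conditional distribution $U$. Lemma 5 gives the lower bound $(\sum_{\mathcal K}m_k/(8\pi))^{1/2}$, which tends to infinity with $k_1$. $\diamond$

If $\sum\lambda_r=\infty$, Lemma 6 with $U=\omega/\omega(1)$ on $[0,1]$ proves part (b) of both theorems. We assume henceforth that $\sum\lambda_r<\infty$.

Let $\mathcal K_r$ be the set of even $k$ in block $r$ with $\omega_k\ge k^{-2}$, and put $\lambda_r'=\sum_{k\in\mathcal K_r}\omega_k$. Then

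$$
\lambda_r\le2\lambda_r'+4/p_r. \tag{12}
$$

Let $\mathcal R$ consist of the large $r$ in one residue class modulo 3 for which $\mathcal K_r\ne\emptyset$. Put $e_r=p_{r-1}^{-2}$.

**Lemma 7** *For $r\in\mathcal R$, let $E_r\subset[-1,1]$ be a set whose points are at least $e_r$ apart. There is a probability law on $[-1,2]$ that satisfies (2) with $C_0=10+2/\omega(1)$ and gives mass at least $\omega_k/4$ to $[y,y+2^{-k-2})$ for all $r\in\mathcal R$, $y\in E_r$ and $k\in\mathcal K_r$. If all $E_r\subset[0,1]$, the law is carried by $[0,2]$.*

PROOF: Let $a_r=\min\mathcal K_r$ and $b_r=\max\mathcal K_r$. Let $\rho_r$ be the measure on $[0,2^{-a_r}]$ with the concave distribution function

$$
F_r(h)=\min\{\omega(h),\ \omega_{a_r},\ h2^{b_r}\omega_{b_r}\}.
$$

An interval of length $h$ has $\rho_r$-mass at most $F_r(h)$. For $k\in\mathcal K_r$ we have $F_r(2^{-k})=\omega_k$, and hence $F_r(2^{-k-2})\ge\omega_k/4$.

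On $\mathcal K_r$ we have $k^{-2}\le\omega_k\le k^{-1}$. From one member of $\mathcal R$ to the next, $\omega_{a_r}$ therefore at least halves and $2^{b_r}\omega_{b_r}$ at least doubles. So the terms $F_r(h)$ with $2^{-a_r}\le h$ sum to at most $2\omega(h)$, as do those with $h\le2^{-b_r}$. At most one term remains, and $\sum_rF_r(h)\le5\omega(h)$.

Add up the translates of $\rho_r$ by the points of $E_r$, over all $r\in\mathcal R$. The total mass is at most $\sum_r3/(p_re_r)\le1$. An interval of length $h$ meets the supports of at most $2+h/e_r$ translates of $\rho_r$. Its mass is thus at most

$$
\sum_r\Big(2F_r(h)+\frac h{p_re_r}\Big)\le10\omega(h)+h.
$$

Spread the missing mass uniformly on $[0,1]$, and use $\min(h,1)\le\omega(h)/\omega(1)$. $\diamond$

Both remaining proofs use finitely many $r\in\mathcal R$, all at least $R$, with intervals $W_r\subset(0,1]$. Take $\mathcal K=\bigcup\mathcal K_r$ over these $r$. Choose $R$ so large that $H\subset[0,\delta)$, $2e_R\le\min(\delta,1)$ and $C_0\omega(|H|)\le1/2$. Cut $W_r$ into consecutive intervals $W_{r,k}$, in increasing order of $k\in\mathcal K_r$, with lengths $|W_r|\omega_k/\lambda_r'$. Then

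$$
\sum_{k\in\mathcal K_r}\sqrt{\omega_k|W_{r,k}|}=\sqrt{\lambda_r'|W_r|}. \tag{13}
$$

Call $v$ *active* in slot $g$ if $g\subset J_v$ and the sign of every ancestor $u$ with $J_u$ preceding $J_v$ points towards $v$. The active nodes are known when the slot begins. A node on the path is active throughout its interval.

PROOF OF THEOREM 2(b): By (12), we can choose the residue class so that $\sum_{\mathcal R}\sqrt{\lambda_r'}=\infty$. Take $W_r=(0,1]$, and let $J_v=W_{r,k}$ for nodes of depth $k\in\mathcal K_r$.

Two nodes of block $r$ that are active in the same slot have the same depth. They cannot branch apart in block $r$, since the interval of the branching node would precede theirs. They therefore branch apart at a depth $j<p_{r-2}$, and their positions differ by at least $2^{-j-1}\ge e_r$.

In each slot, let $E_r$ consist of the points $\inf G_v$ for the active nodes of block $r$, and use the law from Lemma 7. Lemma 5 and (13) give

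$$
\lim EZ(T)\ge(32\pi)^{-1/2}\sum_r\sqrt{\lambda_r'},
$$

which can be made arbitrarily large. Finally, put $\xi_i=\delta$ and $X_i=Y_i+\delta$. Since $Y_i\ge0$ and $T<\delta$, we have $Z^0(T)=0$. $\diamond$

For Theorem 1(b), all the laws must be translates of one distribution. We arrange this by delaying each node according to its position.

PROOF OF THEOREM 1(b): Subfamilies of timetables are timetables. By (12), we can choose the residue class so that, for every $R$, the sum $\sum\sqrt{\lambda_r'|W_r|}$ is unbounded over timetables indexed in $\mathcal R\cap[R,\infty)$. Let $U$ be the distribution from Lemma 7 with $E_r=e_r\mathbb Z\cap[-1,1]$. It does not depend on $A$ or $\delta$.

Take such a timetable with a large sum. For each of its indices $r$, at most one of its indices $r'<r$ satisfies $1/p_{r'+3}\le|W_r|<1/p_{r'}$. Going through the indices in increasing order, color them with two colors so that each such pair has different colors. Keep the color carrying at least half of the sum. By (3), the remaining intervals satisfy

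$$
r'<r\ \text{ and }\ |W_r|\ge1/p_{r'+3}\quad\Longrightarrow\quad W_{r'}\text{ precedes }W_r. \tag{14}
$$

For $v=(k,x)$ with $k\in\mathcal K_r$, set

$$
J_v=\tfrac12(x+W_{r,k}).
$$

*In each slot, each block has at most one active node.* Suppose that distinct nodes $v=(k,x)$ and $v'=(k',x')$ of block $r$ are both active. Their intervals intersect, so $|x-x'|\le|W_r|$. Neither is an ancestor of the other, because within a block the interval of an ancestor precedes that of its descendant. They therefore branch apart at a node $u=(j,y)$ of some block $r'\le r$. We have $y\le\min(x,x')$ and $|x-x'|\ge2^{-j-1}$.

If $r'<r$, then $|W_r|\ge2^{-j-1}\ge1/p_{r'+2}$, and $W_{r'}$ precedes $W_r$ by (14). So, whether $r'<r$ or $r'=r$, the interval $W_{r',j}$ precedes both $W_{r,k}$ and $W_{r,k'}$. Hence $J_u$ precedes both $J_v$ and $J_{v'}$. The sign of $u$ points towards only one of the two nodes, which is a contradiction.

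*One lag serves all the active nodes.* List them as $v_1,\dots,v_q$, with blocks $r_1<\dots<r_q$ and depths $k_1,\dots,k_q$. Start from $\xi=0$. For $a=1,\dots,q$ in turn, decrease $\xi$ by less than $e_{r_a}$ so that $\inf G_{v_a}+\xi$ equals a point $y_a\in E_{r_a}$. The decreases after step $a$ total at most

$$
2e_{r_a+3}=2^{1-2p_{r_a+1}}\le2^{-k_a-2}.
$$

The final lag therefore satisfies $G_{v_a}+\xi\supset[y_a,y_a+2^{-k_a-2})$ for every $a$, and $|\xi|\le2e_R\le\delta$.

In this slot, use the lag $\xi$ and the law with distribution function $U(\cdot+\xi)$. Then $X_i=Y_i+\xi_i$ has conditional distribution $U$, so the observations are i.i.d. Lemma 5 applies with $m_k=\omega_k/4$ and $\tau_k=|W_{r,k}|/2$. By (13),

$$
\lim_nEZ(T)\ge(64\pi)^{-1/2}\sum_r\sqrt{\lambda_r'|W_r|},
$$

and the right side can be made arbitrarily large. $\diamond$
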